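# Hölder continuity in time of optimal controls for a nonlinear parabolic boundary tracking problem without control cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the tracking of a boundary temperature by a bounded boundary control, for a heat equation with nonlinear boundary condition in a smooth domain of dimension $n\ge 2$. The target belongs to the parabolic Sobolev space $W^{1,2}_r$, $r>n+1$. We prove that, on compact subintervals of $(0,T)$, every stationary control is Hölder continuous in time with values in $L_1(\Gamma)$ and square integrable in time with values in $BV(\Gamma)$. The estimates are uniform in the control cost $\lambda\ge0$ and include $\lambda=0$. No second order condition and no assumption on the active set is needed.

**AMS subject classification.** 49N60, 49K20, 49J30, 35R35.

**Keywords.** Optimal control, parabolic equation, nonlinear boundary condition, bang-bang and singular controls, regularity, two-phase obstacle problem.

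## 1 Introduction

We are concerned with the regularity of the solutions of the following problem.

$(P_\lambda)$ Minimize

$$\frac12\int_0^T\!\!\int_\Gamma\{(w-q)^2+\lambda u^2\}\,dS\,dt \tag{1.1}$$

subject to

$$w_t=\Delta_\xi w-w\ \text{ in }\Omega,\qquad w(0,\cdot)=0,\qquad \frac{\partial w}{\partial n}=b(w)+u\ \text{ on }\Gamma, \tag{1.2}$$

$$|u|\le 1\quad\text{on }\Sigma:=(0,T)\times\Gamma. \tag{1.3}$$

Here $\Omega\subset\mathbb R^n$, $n\ge2$, is a bounded domain with $C^\infty$-boundary $\Gamma$, and $\lambda\ge0$. Throughout the paper we assume

$$b\in C^2(\mathbb R),\quad b',b''\text{ bounded and Lipschitz},\qquad q\in W^{1,2}_r(\Sigma),\quad n+1<r<\infty. \tag{1.4}$$

The last space consists of the functions having one time derivative and two tangential derivatives in $L_r(\Sigma)$.

For $\lambda>0$ and bounded $b$, Tröltzsch [14] proved local quadratic convergence of the SQP method for this problem under a second order condition. For the present state of that theory see Casas and Mateos [5]. These analyses rest on the formula $u=P_{[-1,1]}(-p/\lambda)$, which passes the regularity of the adjoint state $p$ to the control. Indeed, continuity of the optimal control is the first reason given in [14] for including the term $\lambda u^2$. Every bound obtained in this way degenerates as $\lambda\downarrow0$.

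For $\lambda=0$ only the relation $u\in-\operatorname{sign}p$ remains, and one expects jumps in time. With terminal observation they do occur, see Tröltzsch and Wachsmuth [15], and Christof [6] has shown that there can be infinitely many. Error estimates for the controls as $\lambda\downarrow 0$ are usually derived from hypotheses on the unknown solution, namely source conditions and bounds for the measure of $\{|p|\le\varepsilon\}$. We refer to Wachsmuth and Wachsmuth [16], von Daniels [7], and Pörner and Wachsmuth [12].

We show that, under (1.4), continuity in time does not depend on the term $\lambda u^2$. For each compact interval $J\subset(0,T)$ there are $c,\gamma>0$ such that

$$\|u(t)-u(t')\|_{L_1(\Gamma)}\le c|t-t'|^\gamma\quad(t,t'\in J),\qquad \int_J|u(t)|^2_{BV(\Gamma)}\,dt\le c \tag{1.5}$$

for **all** $\lambda\ge0$ and **all** stationary controls of $(P_\lambda)$ (Theorem 6.1). Thus an optimal control never switches at one instant $t\in(0,T)$ on a part of $\Gamma$ of positive measure. It can jump in space across moving fronts, so $L_1(\Gamma)$ cannot be replaced by $L_\infty(\Gamma)$. To our knowledge, no estimate like (1.5) was known for this problem.

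The proof reduces the optimality system to a two-phase obstacle problem for an operator with principal part $(\Delta_\Gamma^2-\partial_t^2)^{1/2}$. Without the tangential variables this is the half Laplacian in $t$. For the half Laplacian, Allen, Lindgren and Petrosyan [1] proved by monotonicity formulas that the two phases cannot touch. This is the closest earlier result known to us. In our setting the phases can touch, and we have no comparison principle.

We use instead an energy estimate for $p_t$, the $L_1$-contraction argument of Brezis and Strauss [3] on time slices, and an iteration over dyadic cubes. The idea of following the polynomial part of a solution from scale to scale comes from free boundary theory, see Andersson, Shahgholian and Weiss [2].

## 2 Integral operators on the boundary

Put $Z=\mathbb R\times\Gamma$, $z=(t,\xi)$, $|z-z'|=|t-t'|^{1/2}+|\xi-\xi'|$ and $d=n+1$. A small ball of radius $\rho$ in $Z$ has measure comparable to $\rho^d$. From now on $\nabla$ and $\Delta$ act on $\Gamma$, and $\partial_t$ counts as a derivative of order two. The Hölder spaces $C^a$ are understood in this parabolic sense, and $\langle\cdot,\cdot\rangle$ is the pairing of $L_2(Z)$.

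Let $H^k_s=(\partial_t-\Delta+1)^{-k/2}L_s(Z)$, $1<s<\infty$. Then $H^2_s=W^{1,2}_s(Z)$, and $H^k_s\subset C^{k-d/s}$ if $k-d/s$ is positive and not an integer. By Stein's theorem [13], for $s\ge2$ the norm of $H^1_s$ is equivalent to

$$\|y\|_s+\|\nabla y\|_s+\Big\|\Big(\int_{\mathbb R}\frac{|y(t,\xi)-y(t',\xi)|^2}{|t-t'|^2}\,dt'\Big)^{1/2}\Big\|_s . \tag{2.1}$$

Hence Lipschitz functions of one or several variables that vanish at the origin operate on $H^1_s$.

Let $\Psi^k$ be the class of parabolic pseudodifferential operators of order $k$ on $Z$. Their local symbols satisfy, uniformly in $t$,

$$|\partial_z^{\beta}\partial_\tau^j\partial_\eta^{\beta'} a(z,\tau,\eta)|\le c\,(1+|\tau|^{1/2}+|\eta|)^{k-2j-|\beta'|}.$$

Their kernels are smooth off the diagonal and decrease rapidly as $|t-t'|\to\infty$. We use the following standard facts (Piriou [10], Yamazaki [17]).

* $\Psi^k$ maps $H^l_s$ to $H^{l-k}_s$, and $\Psi^0$ maps $L_\infty$ to $BMO$.
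* Products and adjoints obey the usual symbolic rules. Commutation with a smooth function lowers the order by one, and by two if the function depends on $t$ only.
* A derivative of order $l$ of the kernel is $O(|z-z'|^{-d-k-l})$ if $d+k+l>0$.

For $y$ given on $Z$, let $Ky$ be the trace of the solution of $w_t=\Delta_\xi w-w$ in $\mathbb R\times\Omega$, $\partial w/\partial n=y$. The operator $K$ commutes with time translations and is causal. On $(0,T)$ it is the integral operator of [14]. The boundary calculus for parabolic problems (Piriou [11], Grubb and Solonnikov [8]) gives

$$K\in\Psi^{-1},\qquad \Lambda:=K^{-1}\in\Psi^1\ \text{ with principal symbol }(i\tau+|\eta|^2)^{1/2}.$$

We set $L=\Lambda\Lambda^*$ and $G=L^{-1}=K^*K$.

**Lemma 2.1** *There are $M\in\Psi^0$, $R\in\Psi^1$ and $c>0$ such that*

$$L=-\Delta+M\partial_t+R,\qquad \|y\|^2_{H^1_2}\le c\langle Ly,y\rangle. \tag{2.2}$$

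*Near the diagonal, the kernel of $G$ satisfies*

$$c^{-1}|z-z'|^{2-d}\le G(z,z')\le c\,|z-z'|^{2-d}. \tag{2.3}$$

**Proof.** The principal symbol of $L$ is $\ell=(\tau^2+|\eta|^4)^{1/2}$. Choose $M$ with principal symbol $-i\tau/(\ell+|\eta|^2)$. This gives the first formula. The inequality in (2.2) follows from $y=K^*\Lambda^*y$.

In coordinates orthonormal at the given point, the inverse Fourier transform of $1/\ell$ is

$$G_0(t,\xi)=\frac1\pi\int_{|t|}^\infty(4\pi s)^{-(n-1)/2}e^{-|\xi|^2/4s}\frac{ds}{\sqrt{s^2-t^2}}.$$

This function is parabolically homogeneous of degree $2-d$, and it is continuous and positive away from the origin. The remaining part of $G$ has order $-3$, so its kernel is $o(|z-z'|^{2-d})$. □

**Lemma 2.2** *(a) If $B\in\Psi^1$ and $\varphi\in C^{3/2}$, then $[\varphi,B]$ is bounded in $L_s$, $1<s<\infty$.*

*(b) Let $\rho\le1$, and let $\zeta$ be smooth with $|\nabla\zeta|\le c\rho^{-1}$ and $|\zeta_t|+|\nabla^2\zeta|\le c\rho^{-2}$. If $y\in H^1_2$ is supported in a set of diameter $c\rho$, then*

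$$|\langle Ly,\zeta^2y\rangle-\langle L(\zeta y),\zeta y\rangle|\le c'\rho^{-2}\|y\|_2^2 .$$

**Proof.** Let $\xi_1,\dots,\xi_n$ be the coordinates of $\mathbb R^n$.

(a) We have $\varphi(z)-\varphi(z')=\nabla\varphi(z)\cdot(\xi-\xi')+O(|z-z'|^{3/2})$. Thus $[\varphi,B]$ is the sum of $\sum_i(\nabla\varphi)_i[\xi_i,B]$, where $[\xi_i,B]\in\Psi^0$, and an integral operator. The kernel of the latter is $O(|z-z'|^{1/2-d})$ and decreases rapidly at infinity.

(b) Since $L$ is symmetric, the difference equals $\frac12\langle[\zeta,[\zeta,L]]y,y\rangle$. On the support of $y$,

$$(\zeta(z)-\zeta(z'))^2=(\nabla\zeta(z)\cdot(\xi-\xi'))^2+O(\rho^{-3}|z-z'|^3).$$

The first term yields the operators $[\xi_i,[\xi_j,L]]\in\Psi^0$ with coefficients $O(\rho^{-2})$. The second yields a kernel $O(\rho^{-3}|z-z'|^{1-d})$, to which Schur's test applies. □

## 3 Optimality conditions, reduction to an obstacle problem

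Let $\beta_\lambda(s)=P_{[-1,1]}(s/\lambda)$ for $\lambda>0$, where $P_{[-1,1]}$ is the projection. Let $\beta_0$ be the sign graph, with $\beta_0(0)=[-1,1]$. Let $\mathbf 1$ be the characteristic function of $\Sigma$. We call $u$ *stationary* if, together with bounded functions $x,p$ on $Z$, it satisfies

$$x=K\,\mathbf 1(u+b(x)),\qquad p=K^*\mathbf 1(x-q+b'(x)p), \tag{3.1}$$

$$u\in-\beta_\lambda(p)\quad\text{a.e. on }\Sigma. \tag{3.2}$$

On $\Sigma$, the function $x$ is the trace of the state. Optimal controls exist, and every locally optimal control is stationary. This is recalled in [14, Section 3], and the arguments apply also to $\lambda=0$.

Fix a compact interval $J\subset(0,T)$. Below, $\lesssim$ means $\le$ up to a constant that depends only on $\Omega,T,b,r,J$, the chosen cut-off functions and exponents, and a bound for the norm of $q$. **No constant depends on $\lambda$ or on the stationary control.** Every assertion of membership in a space includes such a bound for the norm.

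By Gronwall's inequality for weakly singular kernels, $x,p\in L_\infty$. So (3.1) gives $x,p\in H^1_s$ for all $2\le s<\infty$. We extend $q$ to an element of $H^2_r$ with compact support. Since $r>d$, it lies in all these spaces $H^1_s$, and so does $x-q+b'(x)p$. As the kernel of $K^*$ is smooth off the diagonal,

$$\chi p\in H^2_s\qquad(\chi\in C_0^\infty(0,T),\ 2\le s<\infty). \tag{3.3}$$

The function $x$ need not have second derivatives. After multiplication by $p$, however, it does.

**Lemma 3.1** *For $\chi$ and $s$ as in (3.3), we have $\chi\,b'(x)p\in H^2_s$.*

**Proof.** Put $\varphi=\chi p\in C^{3/2}$, $y=\mathbf 1(u+b(x))$, $H=\partial_t-\Delta+1$ and $B=HK\in\Psi^1$. The function $p\mapsto p\,\beta_\lambda(p)$ is single valued and has Lipschitz constant at most 2 for every $\lambda\ge0$. Hence (3.2) gives $\varphi y\in H^1_s$. By Lemma 2.2(a),

$$\varphi Hx=B(\varphi y)+[\varphi,B]y\in L_s .$$

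It follows that $H(\varphi x)=\varphi Hx+x(H-1)\varphi-2\nabla\varphi\cdot\nabla x\in L_s$. Thus $\varphi x\in H^2_s$ for all $s$.

Let $F=b'(x)\varphi$. In the formula

$$\nabla F=b'(x)\nabla\varphi+b''(x)\big(\nabla(\varphi x)-x\nabla\varphi\big)$$

each factor has a tangential gradient in all spaces $L_s$. Therefore $\nabla^2F\in L_s$. For a difference $\delta$ in time we have $|\delta F|\lesssim|\delta\varphi|+|\delta(\varphi x)|$, so $F_t\in L_s$. □

**Theorem 3.2** *For $\chi\in C_0^\infty(0,T)$, the function $f=\chi u-L(\chi p)$ belongs to $H^1_r$.*

**Proof.** By (3.1) and causality,

$$Lp=u+b(x)+\Lambda\mathbf 1(b'(x)p-q)\quad\text{on }\Sigma.$$

Consequently

$$f=-\chi b(x)-\chi\Lambda\mathbf 1(b'(x)p-q)+[\chi,L]p.$$

The first term is in $H^1_r$ by (2.1). The second is in $H^1_r$ by Lemma 3.1, (1.4) and smoothness of the kernel off the diagonal. For the third, note that $[\chi,L]\in\Psi^0$. □

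Choose $0\le\chi\le1$ with $\chi=1$ on an open interval $J'\supset J$. Until the end of the proof of Theorem 6.1 we write $u,p$ for $\chi u,\chi p$, and we put

$$v=p_t,\qquad \alpha=\min\{1/2,\ 1-d/r\}.$$

Then $|u|\le1$, $p\in H^2_r$, $f\in H^1_r\subset C^\alpha$, and (3.2) holds on $J'\times\Gamma$. On all of $Z$ we have

$$u=Lp+f,\qquad p=G(u-f), \tag{3.4}$$

$$u=g-\Delta p,\qquad g:=Mv+f_1,\qquad f_1:=f+Rp\in H^1_r. \tag{3.5}$$

## 4 Energy estimate, bounded variation

For fixed $t$, (3.2) and (3.5) form an elliptic two-phase obstacle problem on $\Gamma$. We write $\delta y=y(t)-y(t')$.

**Lemma 4.1** *Let $\varphi\ge0$ be smooth on $\Gamma$. For almost all $t,t'\in J'$,*

$$\int_\Gamma\varphi|\delta u|\le\int_\Gamma\varphi|\delta g|+\int_\Gamma|\Delta\varphi|\,|\delta p|. \tag{4.1}$$

*If $\varphi$ is supported in one of finitely many fixed charts and $g(t)\in W^1_2(\Gamma)$, then, at time $t$ and in the sense of measures,*

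$$\int_\Gamma\varphi|\nabla u|\lesssim\int_\Gamma\varphi\,(|\nabla g|+|\nabla p|+|\nabla^2p|)+\int_\Gamma|\Delta\varphi|\,|\nabla p|. \tag{4.2}$$

**Proof.** By monotonicity, $\delta u\,\delta p\le0$. Kato's inequality [9] gives

$$\Delta|\delta p|\ge\operatorname{sign}(\delta p)\,(\delta g-\delta u),$$

with $\operatorname{sign}0=0$. Almost everywhere on $\{\delta p=0\}$ we have $\Delta\delta p=0$, hence $\delta u=\delta g$. Therefore $|\delta u|\le|\delta g|+\Delta|\delta p|$, which proves (4.1).

Now compare $(u(t),p(t))$ in the same way with its translate by $h$ in a coordinate direction. The translate satisfies (3.2). It satisfies (3.5) with the translate of $g$, up to an error $O(h(|\nabla p|+|\nabla^2p|))$ caused by the coefficients of $\Delta$. Divide by $h$ and let $h\to0$. □

**Theorem 4.2** *Locally in $J'$, the functions $v$ and $g$ belong to $H^1_2$. Moreover,*

$$\langle u_t,\psi v\rangle\le0\qquad(0\le\psi\in C_0^\infty(J'\times\Gamma)), \tag{4.3}$$

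*and for small $h>0$,*

$$\int_J|u(t)|^2_{BV(\Gamma)}dt\lesssim1,\qquad\int_J\|u(t+h)-u(t)\|^2_{L_1(\Gamma)}dt\lesssim h. \tag{4.4}$$

**Proof.** Let $v_h$, $u_h$, $f_h$ be the difference quotients in time of $p$, $u$, $f$, and let $\zeta\in C_0^\infty(J')$. Monotonicity gives, for small $h$,

$$\langle Lv_h+f_h,\zeta^2v_h\rangle=\langle u_h,\zeta^2v_h\rangle\le0.$$

The functions $\zeta f_h$ are bounded in $H_2^{-1}$. From (2.2) and Lemma 2.2(b) with $\rho=1$ we get

$$\|\zeta v_h\|^2_{H^1_2}\lesssim\|v\|^2_2+\|\zeta v_h\|_{H^1_2}.$$

This proves the assertion on $v$, and (3.5) gives the one on $g$.

Locally, $v_h\to v$ in $H^1_2$ and $u_h\to u_t=Lv+f_t$ in $H^{-1}_2$. This yields (4.3). Finally, (4.4) follows from (4.2) with a partition of unity, and from (4.1) with $\varphi=1$. □

Half a time derivative in $L_2$ just fails to imply continuity. The next section supplies the missing gain.

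## 5 Mean oscillations on small cylinders

We work in a chart of $\Gamma$ and fix $t_0$ in a small neighbourhood of $J$. For $z=(t_0,\xi)$ let

$$Q(z,R)=\{(t,\xi'):|t-t_0|<R^2,\ |\xi'-\xi|_\infty<R\}.$$

The centres $\xi$ range over a compact part of the chart. Choose $\rho_0\in(0,1]$ so small that all cylinders with $R\le\rho_0$ lie over $J'$ and in the chart, and that (2.3) holds on them.

We write $\operatorname{av}_Qy$ or $y_Q$ for the mean value in coordinates. Define

$$\omega(z,R)=\operatorname{av}_Q|u-u_Q|+\big(\operatorname{av}_Q|v-v_Q|^2\big)^{1/2},\qquad Q=Q(z,R),$$

$$m(z,\rho)=\rho^\alpha+\sup_{\rho\le R\le\rho_0}(\rho/R)^\alpha\,\omega(z,R),\qquad \rho\le\rho_0/4 .$$

Since $v=\partial_tG(u-f)\in BMO$, we have $\omega\lesssim1$ and $m\lesssim1$.

With $(z,\rho)$ we associate the cube $C=\{|\xi'-\xi|_\infty\le\rho/8\}$. We write $Q(C)$, $\omega(C)$, $m(C)$ for $Q(z,\rho)$, $\omega(z,\rho)$, $m(z,\rho)$, and $v_C$ for $v_{Q(C)}$.

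The *descendants of depth $j$* of $C$ are the $2^{j(n-1)}$ cubes obtained by $j$ bisections. Their cylinders have radius $2^{-j}\rho$ and lie in $Q(C)$. For $j\ge3$ they lie in $Q(z,\rho/4)$. By $E_j$ we denote the arithmetic mean over these descendants. Comparison of mean values gives a constant $c_0\ge1$ such that each descendant $C'$ of depth $j$ satisfies

$$m(C')\le c_0^{\,j}m(C),\qquad|v_{C'}-v_C|\le c_0j. \tag{5.1}$$

In the rest of this section $C$ is fixed, $Q=Q(C)$, $m=m(C)$, and $\theta Q=Q(z,\theta\rho)$. We have $|v_Q|\lesssim\rho^{-d/r}\le\rho^{\alpha-1}$. Summation over dyadic shells gives, for $k\ge1$,

$$\int_{Z\setminus\frac12Q}\frac{|u-u_Q|+|v-v_Q|}{|z'-z|^{d+k}}\,dz'\lesssim\rho^{-k}m. \tag{5.2}$$

The *scaled variables* are those in which $Q$ becomes $(-1,1)\times(-1,1)^{n-1}$. In these variables we put

$$P=p/\rho^2,\qquad\mu=\lambda/\rho^2.$$

Then $P_t=v$ and $u\in-\beta_\mu(P)$.

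**Lemma 5.1** *There is a polynomial $\Pi=\sigma t+\Pi_0(\xi)$ in the scaled variables, with $\deg\Pi_0\le2$, such that*

$$\operatorname{av}_Q\big(|P-\Pi|+|\nabla(P-\Pi)|\big)+|\sigma-v_Q|\lesssim m, \tag{5.3}$$

$$-c\,(m+1+u_Q)\le P-\Pi\le c\,(m+1-u_Q)\quad\text{on }Q. \tag{5.4}$$

*If $u$ is constant on $Q$, then $m(C')\lesssim2^{-\alpha j}m$ for all descendants of depth $j$.*

**Proof.** Write

$$p=G\big(1_{2Q}(u-u_Q)\big)+G\big(1_{Z\setminus2Q}(u-u_Q)\big)+G(u_Q-f).$$

The third term is bounded in $C^{2+\alpha}$. By (5.2), the derivatives of order $l=3,4$ of the second term are $O(\rho^{2-l}m)$ on $Q$. So the sum of these two terms differs on $Q$ from its parabolic Taylor polynomial of degree two by $O(\rho^2m)$. We call this polynomial $\rho^2\Pi$.

The bounds for $G$ and $\nabla G$, applied to the first term, give the estimate of the mean value in (5.3). To estimate $\sigma-v_Q$, integrate $v-\sigma=(P-\Pi)_t$ against a bump function. Inequality (5.4) follows from (2.3) and

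$$-(1+u_Q)\le u-u_Q\le1-u_Q.$$

Suppose now that $u$ is constant on $Q$. In the formula $v=\partial_tG(u-u_Q)+\partial_tG(u_Q-f)$, the function $u-u_Q$ vanishes on $Q$. By (5.2), $\omega(z',R)\lesssim(R/\rho)m+R^\alpha$ for centres in $C$ and $R\le\rho/8$. For larger $R$ we have $\omega(z',R)\lesssim(R/\rho)^\alpha m$. The last assertion follows. □

Let $D$ be the sum of the moduli of all coefficients of $\Pi$ except the constant one.

**Lemma 5.2** *With $a=m+D/\max\{1,\mu\}$ we have $\ \sum_{j\ge3}(E_jm)^2\lesssim a^2$.*

**Proof.** For a cylinder $Q'=I\times B$ put

$$[y]^2_{Q'}=\int_{Q'}|\nabla y|^2+\int_I\!\int_I\frac{\|y(t)-y(t')\|^2_{L_2(B)}}{|t-t'|^2}\,dt\,dt'.$$

By (2.1) and Hölder's inequality,

$$[f]_Q+[f_1]_Q\lesssim\rho^{d/2-1+\alpha}\le\rho^{d/2-1}a. \tag{5.5}$$

*Step 1: estimate of $v$.* Let $\kappa=0$ if $\mu\le1$, and $\kappa=v_Q$ if $\mu>1$. Put $e=v-\kappa$. By (5.3) we have $|v_Q-\kappa|\lesssim a$, hence $\|e\|_{L_2(2Q)}\lesssim\rho^{d/2}a$.

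Take a cut-off function $\zeta$ supported in $\frac78Q$ and equal to one on $\frac34Q$. We test the equation

$$Le=u_t-f_t-\kappa L1$$

with $\zeta^2e$ and estimate the three terms on the right.

If $\mu\le1$, then $\langle u_t,\zeta^2e\rangle\le0$ by (4.3). If $\mu>1$, then $u_t=-Vv$ with $0\le V\le1/\lambda$, so that

$$u_te\le\lambda^{-1}|\kappa||e|\lesssim\rho^{-2}a|e|.$$

In both cases $\langle u_t,\zeta^2e\rangle\lesssim\rho^{d-2}a^2$. The term with $\kappa L1$ has the same bound, because $|\kappa|\lesssim\rho^{\alpha-1}$. For the term with $f_t$, write $\zeta f_t=\partial_t(\zeta(f-f_Q))-\zeta_t(f-f_Q)$. Then (5.5) gives

$$|\langle f_t,\zeta^2e\rangle|\lesssim\rho^{d/2-1}a\,\|\zeta e\|_{H^1_2}+\rho^{d-2}a^2 .$$

On the left we split $e=e_1+e_2$ smoothly, with $e_1$ supported in $2Q$ and $e_2=0$ on $\frac32Q$. By (5.2), $|Le_2|\lesssim\rho^{-2}a$ on $Q$. To $e_1$ we apply Lemma 2.2(b) and (2.2). Altogether,

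$$\|\zeta e\|_{H^1_2}\lesssim\rho^{d/2-1}a. \tag{5.6}$$

If $\mu\le1$, we also decompose $g=M(\zeta v)+M((1-\zeta)v)+f_1$. By (5.2), the derivatives of order $l=1,2$ of the middle term are $O(\rho^{-l}a)$ on $\frac12Q$. Hence

$$[g]_{\frac12Q}\lesssim\rho^{d/2-1}a\qquad(\mu\le1). \tag{5.7}$$

*Step 2: estimate of $u$.* We pass to the scaled variables, which removes the factor $\rho^{d/2-1}$ from the seminorms. Put $B_\theta=(-\theta,\theta)^{n-1}$. From (5.3), (5.6) and $\partial_t\nabla P=\nabla v$ we obtain

$$\sup_{|t|<1/4}\|\nabla P(t)\|_{L_1(B_{1/2})}+\|P_t\|_{L_2(Q)}\lesssim D+a\lesssim\max\{1,\mu\}\,a. \tag{5.8}$$

Let $I=(-\frac1{16},\frac1{16})$. We claim that

$$\int_I\|\nabla y(t)\|^2dt+\int_I\!\int_I\frac{\|y(t)-y(t')\|^2}{|t-t'|^2}\,dt\,dt'\lesssim a^2 \tag{5.9}$$

for $y=v$ with the norm of $L_2(B_{1/4})$, and for $y=u$ with the norm of $L_1(B_{1/4})$. In the second case $\|\nabla u\|$ is the total variation.

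For $v$ this is (5.6). For $u$ and $\mu>1$ it follows from (5.8), since $\beta_\mu$ has Lipschitz constant $1/\mu$. For $u$ and $\mu\le1$, apply Lemma 4.1 with $\varphi=1$ on $B_{1/4}$ and support in $B_{1/2}$, and use (5.7) and (5.8). The terms $\varphi(|\nabla p|+|\nabla^2p|)$ in (4.2) acquire a factor $\rho$ by scaling. As $p\in H^2_r$, they contribute $O(\rho^{1-d/r})=O(a)$.

*Step 3: summation.* Let $I_j=(-4^{-j},4^{-j})$, $j\ge3$. On each cylinder of depth $j$, compare $y$ with its mean in time and apply Poincaré's inequality in space to that mean. These cylinders have bounded overlap. So the contribution of $y$ to $E_j\omega$ is at most a constant times

$$2^j\int_{I_j}\|\nabla y\|\,dt+\Big(2^{4j}\int_{I_j}\!\int_{I_j}\|y(t)-y(t')\|^2dt\,dt'\Big)^{1/2}.$$

The square of the first term is $\lesssim2^j\int_{I_j}|t|^{1/2}\|\nabla y\|^2dt$. We sum the squares over $j$ under the integral signs and use (5.9). This gives $\sum_{j\ge3}(E_j\omega)^2\lesssim a^2$.

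Finally, every cylinder of radius at most $\rho/16$ in the definition of $m(C')$ lies in the cylinder of an ancestor of $C'$ of comparable size. The larger cylinders are controlled by $m$. Thus

$$E_jm\lesssim2^{-\alpha j}m+\sum_{i=3}^j2^{-\alpha(j-i)}E_i\omega ,$$

and Young's convolution inequality completes the proof. □

Lemma 5.2 produces decay of the oscillation unless $D$ is large. If $D$ is large, the control follows the sign of $\Pi$. Then either it is constant on a smaller cylinder, or it nearly jumps at time $t_0$. In the latter case $|p_t|$ decreases on the smaller scale.

**Lemma 5.3** *There is $\bar N$, independent of $C$, $t_0$, $\lambda$ and $u$, such that one of the following holds with some $1\le N\le\bar N$.*

*(i) $E_Nm\le\frac12\min\{m(C),\frac12\}$.*

*(ii) $u$ is not constant on $Q(C)$, but is constant on $Q(C')$ for a descendant $C'$ of depth $N$.*

*(iii) $m(C)\ge\frac12$, and $|v_{C'}|\le|v_C|-1$ for all descendants $C'$ of depth $N$.*

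**Proof.** We shall fix, in this order, a large integer $N_1$, a small $\delta>0$, an integer $N_2=N_2(\delta)$, a large number $A$, and $\bar N$.

If $u$ is constant on $Q$, then (i) follows from Lemma 5.1 and $m\lesssim1$. If $D\le A\max\{1,\mu\}m$, then Lemma 5.2 gives an $N\le\bar N$ with $E_Nm\lesssim A\bar N^{-1/2}m$. Again (i) holds for large $\bar N$. So assume that $u$ is not constant on $Q$ and

$$D>A\max\{1,\mu\}\,m. \tag{5.10}$$

*Step 1: the control follows the sign of $\Pi$.* We use scaled variables. We claim that

$$|\Pi|>\mu\ \text{ and }\ u=-\operatorname{sign}\Pi\quad\text{on }Q,\text{ outside a set of measure }\lesssim A^{-1/4}. \tag{5.11}$$

Put $\vartheta=A^{-1/2}$. By the Remez inequality for polynomials of degree two [4], the set $\{|\Pi-s|\le2\vartheta D\}\cap Q$ has measure $\lesssim\vartheta^{1/2}$ for every real $s$. Discard these sets for $s=\mu,\ -\mu,\ -\mu u_Q$.

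Discard also the sets where $|P-\Pi|>\vartheta D$ or $\mu|u-u_Q|>\vartheta D$. By (5.3) and (5.10), their measure is $\lesssim\vartheta$.

If $|\Pi|\le\mu$ held at a remaining point, then $|P|<\mu$ and hence $P=-\mu u$ there. This would give $|\Pi+\mu u_Q|\le2\vartheta D$, which has been excluded. So $|\Pi|>\mu+2\vartheta D$. Then $|P|>\mu$, and $P$ has the sign of $\Pi$. This proves (5.11).

The first derivatives of $\Pi$ are $O(D)$. If $A$ is large in terms of $\delta$, (5.11) therefore implies

$$|\Pi|>\mu-\delta D\quad\text{everywhere on }Q. \tag{5.12}$$

*Step 2: the case $\max_C|\Pi_0|\ge\mu+\delta D$.* By symmetry assume that $\Pi_0\ge\mu+\delta D$ at a point of $C$. For suitable $N_2(\delta)$ there is a descendant $C'$ of depth $N_2$ with $\Pi\ge\mu+\delta D/2$ on $Q(C')$.

For large $A$, (5.11) shows that $u=-1$ on at least half of $Q(C')$. Hence $1+u_Q\le2^{dN_2+1}m$. Now the lower bound in (5.4) gives

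$$P\ge\mu+\tfrac12\delta D-c\,2^{dN_2}m>\mu\quad\text{on }Q(C'),$$

again for large $A$. Thus $u=-1$ on all of $Q(C')$, and (ii) holds.

*Step 3: the case $\max_C|\Pi_0|<\mu+\delta D$.* Suppose first that $\mu>\delta D$. By (5.12), $\Pi$ has one sign on $Q$, say the positive one. The polynomial $\Pi-\mu+\delta D$ is then positive on $Q$ and at most $2\delta D$ on $\{0\}\times C$. This forces $D\lesssim\delta D$, which is impossible for small $\delta$.

Hence $\mu\le\delta D$. It follows that $|\Pi_0|\lesssim\delta D$ on $Q$ and $|\sigma|\ge D/2$. By symmetry let $\sigma>0$.

We return to the original variables and put $u_*=-\operatorname{sign}(t-t_0)$. If $A^{-1/4}\le\delta$, then (5.11) yields

$$\operatorname{av}_Q|u-u_*|^2\lesssim\delta. \tag{5.13}$$

In particular $m\ge\frac12$ for small $\delta$. By (5.3) and (5.10), $v_C\ge A/8$ for large $A$.

Let $0\le\zeta\le1$ be a cut-off function supported in $Q$ and equal to one on $\frac12Q$. Since $G$ commutes with $\partial_t$, formula (3.4) gives

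$$v=-2\int_\Gamma G(\,\cdot\,,(t_0,\xi'))\,\zeta(t_0,\xi')\,dS_{\xi'}+G(\zeta_tu_*)+\partial_tG\big((1-\zeta)u-f\big)+\partial_tG\big(\zeta(u-u_*)\big).$$

We examine the four terms on $\frac14Q$.

* By (2.3), the integral lies between two positive multiples of $\log(\rho^2/|t-t_0|)$, because $d-2=\dim\Gamma$.
* The second term is bounded.
* The third term has bounded oscillation, by the kernel estimates and $Gf\in C^{2+\alpha}$.
* The fourth term has $L_2$-norm $\lesssim(\delta\rho^d)^{1/2}$, by (5.13).

Let $C'$ be any descendant of depth $N_1\ge3$. We compare the mean values over $Q(C')$ and over $\frac14Q$, and use $|v_{\frac14Q}-v_C|\lesssim1$. This gives

$$v_{C'}-v_C\le-c_1N_1+c_2+c_2\,2^{dN_1/2}\delta^{1/2}$$

with $c_1,c_2>0$ independent of $N_1$, $\delta$ and $A$. Choose $N_1$ and then $\delta$ so that the right side is at most $-1$. For $A\ge8c_0N_1$, (5.1) gives $v_{C'}\ge0$. Hence (iii) holds. □

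## 6 Hölder continuity of stationary controls

**Theorem 6.1** *Assume (1.4), and let $J\subset(0,T)$ be a compact interval. There are $c,\gamma>0$, depending only on $\Omega,T,b,r,J$ and a bound for $\|q\|_{W^{1,2}_r(\Sigma)}$, with the following property. For every $\lambda\ge0$, every stationary control $u$ of $(P_\lambda)$ satisfies, after modification on a null set,*

$$\|u(t)-u(t')\|_{L_1(\Gamma)}\le c\,|t-t'|^\gamma\quad(t,t'\in J),\qquad\int_J|u(t)|^2_{BV(\Gamma)}\,dt\le c .$$

**Proof.** The second estimate is contained in (4.4). For the first, let $\iota(C)=\frac12$ if $u$ is constant on $Q(C)$, and $\iota(C)=1$ otherwise. This number does not increase when we pass to a descendant. With $\nu,\varepsilon\in(0,1)$ define

$$\Phi(C)=\iota(C)\,\min\{m(C),\tfrac12\}^\nu\,e^{\varepsilon|v_C|}.$$

By (5.1) and Jensen's inequality, the quotient $E_N\Phi/\Phi(C)$ is bounded in the three cases of Lemma 5.3 by

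$$2^{-\nu}e^{\varepsilon c_0\bar N},\qquad\big(1-2^{-(n-1)\bar N-1}\big)\,c_0^{\,\nu\bar N}e^{\varepsilon c_0\bar N},\qquad e^{-\varepsilon},$$

respectively. Choose first $\nu$ and then $\varepsilon$ so small that all three numbers are at most some $\theta<1$.

We claim that

$$E_k\Phi\le c\,\theta^{k/\bar N}\Phi(C)\qquad\text{for all }C\text{ and }k\ge0. \tag{6.1}$$

For $k\le\bar N$ this follows from (5.1) with a suitable $c$. For $k>\bar N$, take $N$ from Lemma 5.3 and apply the induction hypothesis to the descendants of depth $N$. This gives

$$E_k\Phi\le c\,\theta^{(k-N)/\bar N}E_N\Phi\le c\,\theta^{k/\bar N}\Phi(C),$$

as claimed.

Cover $\Gamma$ by finitely many coordinate cubes belonging to $\rho=\rho_0/4$. For these cubes $\Phi\lesssim1$. For all cubes $\omega\le m\lesssim\Phi$, since $m\lesssim1$. Let $I$ be the interval with centre $t_0$ and length $2\cdot4^{-k}\rho^2$. Then (6.1) yields

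$$\frac1{|I|^2}\int_I\!\int_I\|u(t)-u(t')\|_{L_1(\Gamma)}\,dt\,dt'\lesssim\theta^{k/\bar N}\lesssim|I|^\gamma$$

for some $\gamma\in(0,1)$. This holds uniformly for $t_0$ in a neighbourhood of $J$. Campanato's characterization of Hölder continuity, which is valid for functions with values in a Banach space, completes the proof. □

Suppose in particular that $u$ is bang-bang. Then the set $\Gamma_+(t)=\{u(t)=1\}$ has finite perimeter for almost every $t$. For $t,t'\in J$, the symmetric difference of $\Gamma_+(t)$ and $\Gamma_+(t')$ has measure at most $c|t-t'|^\gamma$. For $n=2$, the number of switching points on $\Gamma$ is square integrable over $J$.

The theorem also turns estimates for states into estimates for controls.

**Corollary 6.2** *Let $u,\tilde u$ be stationary controls with boundary states $x,\tilde x$. They may belong to different parameters $\lambda,\tilde\lambda\ge0$ and to different targets from a bounded set of $W^{1,2}_r(\Sigma)$, $r>n+1$. For each compact interval $J\subset(0,T)$ there are $c,\gamma'>0$, independent of these choices, such that*

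$$\|u-\tilde u\|_{L_1(J\times\Gamma)}\le c\,\|x-\tilde x\|^{1/2}_{L_2(\Sigma)},\qquad\max_{t\in J}\|u(t)-\tilde u(t)\|_{L_1(\Gamma)}\le c\,\|x-\tilde x\|^{\gamma'}_{L_2(\Sigma)} .$$

**Proof.** On $\Sigma$ we have $u-\tilde u=\Lambda(x-\tilde x)-(b(x)-b(\tilde x))$. By causality,

$$|\langle u-\tilde u,\varphi\rangle|\lesssim\|x-\tilde x\|_{L_2(\Sigma)}\|\varphi\|_{H^1_2}$$

for $\varphi$ supported in $\Sigma$. Let $S_h$ be $e^{h\Delta}$ followed by mollification in time on the scale $h$. Then

$$\|S_h(u-\tilde u)\|_{L_2(J\times\Gamma)}\lesssim h^{-1/2}\|x-\tilde x\|_{L_2(\Sigma)}.$$

By (4.4) on a slightly larger interval, $\|u-S_hu\|_{L_1(J\times\Gamma)}\lesssim h^{1/2}$, and the same holds for $\tilde u$. If $\|x-\tilde x\|_{L_2(\Sigma)}$ is small, we take this number for $h$ and obtain the first estimate. Otherwise the estimate is trivial.

By Theorem 6.1, for $t\in J$ and small $h$,

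$$\|u(t)-\tilde u(t)\|_{L_1(\Gamma)}\lesssim h^\gamma+h^{-1}\|u-\tilde u\|_{L_1(J\times\Gamma)}.$$

Optimization in $h$ gives the second estimate. □

**Corollary 6.3** *Assume (1.4). Let $F$ be the functional (1.1) with $\lambda=0$. Let $u_0$ be admissible, with boundary state $x_0$, and suppose that for some $\delta>0$*

$$F(u)\ge F(u_0)+\delta\|x-x_0\|^2_{L_2(\Sigma)}$$

*for all admissible $u$ with boundary state $x$. Then optimal controls $u_\lambda$ of $(P_\lambda)$ satisfy, on each compact interval $J\subset(0,T)$,*

$$\max_{t\in J}\|u_\lambda(t)-u_0(t)\|_{L_1(\Gamma)}\le c\,\lambda^{\gamma'/2}.$$

**Proof.** Optimality of $u_\lambda$ gives $\delta\|x_\lambda-x_0\|^2_{L_2(\Sigma)}\le\lambda|\Sigma|/2$. Apply Corollary 6.2. □

If $b$ is affine, the optimal control of $(P_0)$ always satisfies this growth condition with $\delta=\frac12$.

We close with three remarks on the scope of Theorem 6.1. In the first two, $b=0$ and $\lambda=0$.

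*Remark 1 (jumps in space occur).* Let $\varphi\in C_0^\infty(\Sigma)$ be such that $\varphi(t,\cdot)$ changes sign and has $0$ as a regular value for all $t\in J$. Take the smooth target $q=N\Lambda^*\varphi$. On $\Sigma$ we then have $p=K^*\mathbf 1x-N\varphi$, and the first term is bounded in $C^{3/2}(J\times\Gamma)$ independently of $N$.

For large $N$ and $t\in J$, the optimal control therefore jumps between $-1$ and $1$ across a $C^1$-hypersurface close to $\{\varphi(t,\cdot)=0\}$. This front can be made to move. Hence, in Theorem 6.1, neither can $BV(\Gamma)$ be replaced by $W^1_1(\Gamma)$, nor $L_1(\Gamma)$ by $L_\infty(\Gamma)$.

*Remark 2 (the target needs some smoothness).* The control $u=\operatorname{sign}(t-T/2)$ is optimal for the attainable target $q=K\mathbf 1u$. This target is continuous and belongs to $W^{1,2}_s(\Sigma)$ for all $1<s<2$. So Theorem 6.1 fails for $r<2$. We have not decided the range $2\le r\le n+1$.

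*Remark 3.* The exponent $\gamma$ furnished by the proof is small, and we do not know its best value. Nothing is asserted at $t=0$ and $t=T$.
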